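\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsthm, mathtools, amssymb, enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\td}{\widetilde{d}}
\newcommand{\Lip}{\mathrm{Lip}}

\title{Uniform Risk Bounds for $C^{1,1}$ Regression by Counting Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smooth function can be estimated from noisy samples by least squares over a $C^{1,1}$ ball whose radius increases with the sample size. \citet*{gustafson2018} proved that the empirical risk converges to the true risk uniformly over such balls, with high probability and almost surely. Their argument combines metric entropy, Dudley's integral, symmetrization, contraction, truncation of the noise, and two concentration inequalities.

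We prove their theorem without any of these tools. When a function is replaced by its tangent planes on a grid, its squared loss falls in a fixed linear space of small dimension. One variance computation then bounds the expected uniform deviation, and the two parts of the theorem follow from the inequalities of Markov and Doob. A short supplement improves the explicit error bound found in the original proof.
\end{abstract}

\section{Introduction}
Least squares regression selects, from a class of functions, one whose average squared error on the data is smallest. When the size of the unknown function is not available in advance, the class is allowed to expand as data accumulate. The procedure is justified if the average error on the data approximates the expected error simultaneously for all members of the expanding class.

For functions with Lipschitz gradient, \citet*{herbert2017} solved the computational problem of interpolating exact data, and \citet{gustafson2018} carried their method over to noisy data. The main theorem of the latter paper, Theorem~7 there, is a uniform approximation of the kind just described. In this paper we give an elementary proof of it.

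Section~\ref{sec:problem} fixes the model, and Section~\ref{sec:known} reviews the existing arguments. Section~\ref{sec:main} contains the theorem and its entire proof. We then sharpen the error bound in Section~\ref{sec:rates}, apply it to the empirical risk minimizer in Section~\ref{sec:erm}, and end with a discussion.

\subsection{Noisy Regression Problem}\label{sec:problem}
Let $B^d$ be the closed unit ball of $\R^d$, and put
$$
\|f\|_{C^{1,1}(B^d)} := \max\Big\{\sup_{B^d}|f|,\ \sup_{B^d}|\nabla f|,\ \Lip(\nabla f)\Big\},
\qquad
\F_M := \{f \mid \|f\|_{C^{1,1}(B^d)} \le M\}.
$$
The observations $z_i=(x_i,y_i)$, $i\ge1$, are independent copies of a pair $(x,y)$ with law $\mP$. The point $x$ has an arbitrary distribution on $B^d$, and $y=f^*(x)+\xi$, where $\|f^*\|_{C^{1,1}(B^d)}=M^*$ and $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $x$, with $\sigma>0$.

The loss of $f$ is the function $L_f(x,y):=(f(x)-y)^2$. Its true risk is $R(f):=\E L_f$, and its empirical risk is $\widehat R(f):=\frac1n\sum_{i=1}^n L_f(z_i)$. Writing
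$$
\nu_n g:=\frac1n\sum_{i=1}^n g(z_i)-\E g,
$$
we wish to bound
$$
\Delta_n(M):=\sup_{f\in\F_M}\big|R(f)-\widehat R(f)\big|=\sup_{f\in\F_M}|\nu_nL_f|.
$$
This is measurable, since $\F_M$ has a countable subset that is dense in the supremum norm. We write $\|\cdot\|_2$ for the norm of $L^2(\mP)$. The constant $C_d$ depends only on $d$, and $C$ only on $d$, $M^*$ and $\sigma$. Both may change from one occurrence to the next.

\subsection{Known Bounds on \boldmath{$\Delta_n(M)$}}\label{sec:known}
\citet{gustafson2018} first condition on the noise being bounded, using Gaussian concentration. They pass to the Rademacher complexity of $\F_M$ by McDiarmid's inequality, symmetrization and contraction. They estimate that complexity by Dudley's integral and the covering number bound for smooth functions \citep[Theorem~2.7.1]{vdvw1996}. \citet{schreuder2020} applies the entropy method to H\"older balls of every order. If the rate is unimportant, Dudley's integral can be replaced by one net and a union bound, in the manner of \citet[Chapter~9]{gyorfi2002}. That argument still requires a covering number estimate, an exponential inequality, and a treatment of the unbounded loss.

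The work closest to ours is the decomposition method of \citet{kloeckner2020}, which expands the test functions in a fixed family and bounds the variance of each member. For smoothness at most one he uses indicators of dyadic cubes, an idea that goes back to \citet{dudley1969}. That case does not suffice here: for $d\ge5$ the resulting bound has order $M^2n^{-1/d}$, which equals $1$ at the prescribed radius $M=n^{1/(2d)}$. For higher smoothness he relies on smooth wavelets or Fourier approximation, and he obtains tail bounds by bounded differences.

We keep the variance computation and apply it directly to the loss, on a single grid. The approximating functions need not be continuous, and all we need to know about the space containing them is its dimension. The individual devices are classical. Lemma~\ref{lem:dim} is a standard estimate for linear models \citep[see, e.g.,][]{koltchinskii2011}, and piecewise polynomial approximation of smoothness classes was studied by \citet{birman1967}. Applying a maximal inequality on dyadic blocks is Kolmogorov's method for the strong law. The martingale argument in Section~\ref{sec:rates} is due to \citet{yurinskii1974}.

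\section{\boldmath{$C^{1,1}(B^d)$} Regression}
Apart from the basic inequalities of probability and the Borel--Cantelli lemma, we quote only Doob's inequality \citep[Section~14.6]{williams1991}: a nonnegative submartingale $U_1,\dots,U_N$ satisfies $\PP[\max_{n\le N}U_n\ge t]\le \E U_N/t$ for every $t>0$.

\subsection{Sample Complexity}\label{sec:main}
The first lemma bounds $\nu_n$ on a linear space.

\begin{lem}\label{lem:dim}
Let $V$ be a linear space of $\mP$-square-integrable functions with $\dim V\le D$. For every $b>0$,
$$
\E\sup_{g\in V,\ \|g\|_2\le b}|\nu_ng|\le b\sqrt{D/n}.
$$
\end{lem}
\begin{proof}
Take a basis of $V$ made up of orthonormal functions $e_1,\dots,e_m$ and of functions that vanish $\mP$-almost everywhere. Almost surely $\nu_n$ is zero on the latter, and then the supremum equals $b\,(\sum_j(\nu_ne_j)^2)^{1/2}$ by Cauchy--Schwarz. Since $\E(\nu_ne_j)^2=\mathrm{Var}(e_j)/n\le1/n$, Jensen's inequality gives the claim.
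\end{proof}

The second lemma places every loss near such a space. Given an integer $k\ge1$, divide $[-1,1]$ into $k$ equal intervals, assigning each division point to the interval on its right. This partitions $[-1,1]^d$ into $k^d$ cubes, whose nonempty intersections with $B^d$ we call \emph{cells}. Let $V_k$ be the space of functions on $B^d\times\R$ whose restriction to $Q\times\R$, for each cell $Q$, is a polynomial in $(x,y)$ of degree at most two. These functions are square-integrable because $\E y^4<\infty$, and
$$
\dim V_k\le\binom{d+3}{2}k^d\le(d+2)^2k^d.
$$

\begin{lem}\label{lem:taylor}
Let $W(x,y):=(3M+|y|)^2$. For every $f\in\F_M$ and $k\ge1$ there is $L_{f,k}\in V_k$ such that
$$
|L_{f,k}|\le W\qquad\text{and}\qquad|L_f-L_{f,k}|\le dk^{-2}\,W.
$$
\end{lem}
\begin{proof}
In each cell $Q$ fix a point $a$, and for $x\in Q$ set
$$
J_af(x):=f(a)+\nabla f(a)\cdot(x-a),\qquad L_{f,k}(x,y):=(J_af(x)-y)^2.
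$$
Then $L_{f,k}\in V_k$. Since $|x-a|\le2$, we have $|J_af(x)|\le3M$, which gives the first bound. The segment from $a$ to $x$ lies in $B^d$ and has length at most $2\sqrt d/k$, so Taylor's formula gives $|f(x)-J_af(x)|\le M|x-a|^2/2\le2dMk^{-2}$. Hence
\[
|L_f-L_{f,k}|=|f-J_af|\,|f+J_af-2y|\le2dMk^{-2}(4M+2|y|)\le dk^{-2}\,W.\qedhere
\]
\end{proof}

These two facts are enough for the main theorem.

\begin{thm}[\citealp{gustafson2018}, Theorem 7]\label{thm:main}
Let $\td:=\max\{d,5\}$ and $M_n:=n^{1/(2\td)}$.
\begin{enumerate}[label=(\roman*)]
\item For each $0<\delta<1$ there is a sequence $\varepsilon_n$, eventually decreasing and with limit $0$, such that for all $n$,
$$
\PP\Big[\sup_{f\in\F_{M_n}}\big|R(f)-\widehat R(f)\big|<\varepsilon_n\Big]>(1-\delta)\Big(1-e^{-n^{2/\td}/(2\sigma^2)}\Big).
$$
\item Almost surely, $\sup_{f\in\F_{M_n}}|R(f)-\widehat R(f)|\to0$.
\end{enumerate}
\end{thm}
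\begin{proof}
By Lemma~\ref{lem:taylor},
$$
\Delta_n(M)\le\sup_{g\in V_k,\ \|g\|_2\le\|W\|_2}|\nu_ng|+dk^{-2}\Big(\frac1n\sum_{i=1}^nW(z_i)+\E W\Big).
$$
Take expectations, apply Lemma~\ref{lem:dim}, and choose $k=\lceil n^{1/(d+4)}\rceil$. This gives
$$
\E\Delta_n(M)\le\|W\|_2\Big((d+2)\sqrt{k^d/n}+2dk^{-2}\Big)\le C_d\|W\|_2\,n^{-2/(d+4)}.
$$
The triangle inequality in $L^4(\mP)$ shows that $\|W\|_2\le(3M+M^*+2\sigma)^2$. Therefore
\begin{equation}\label{eq:mean}
\E\Delta_n(M_n)\le Cn^{-\gamma},\qquad\gamma:=\frac2{d+4}-\frac1{\td},
\end{equation}
and $\gamma>0$ because $2\td\ge d+5$.

For (i), take $\varepsilon_n:=Cn^{-\gamma}/\delta$, with the constant of \eqref{eq:mean}. Markov's inequality gives $\PP[\Delta_n(M_n)<\varepsilon_n]\ge1-\delta$, which exceeds the required probability.

For (ii), fix $N$ and consider
$$
U_n:=n\Delta_n(M_N)=\sup_{f\in\F_{M_N}}\Big|\sum_{i=1}^n\big(L_f(z_i)-R(f)\big)\Big|,\qquad n\le N.
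$$
This is an integrable supremum of absolute values of martingales, so it is a nonnegative submartingale. If $N/2<n\le N$, then $\F_{M_n}\subset\F_{M_N}$ and hence $\Delta_n(M_n)\le2U_n/N$. By Doob's inequality and \eqref{eq:mean}, for every $t>0$,
$$
\PP\Big[\max_{N/2<n\le N}\Delta_n(M_n)\ge t\Big]\le\frac{2\,\E U_N}{Nt}\le\frac{2CN^{-\gamma}}t.
$$
The right side is summable over $N=2,4,8,\dots$, and the Borel--Cantelli lemma proves (ii).
\end{proof}

\subsection{Explicit Value of \boldmath{$\varepsilon_n$}}\label{sec:rates}
The statement of Theorem~\ref{thm:main} does not specify a rate, but the original proof produces one. Put
$$
r_n:=\begin{cases}n^{-1/2}&:d\le3,\\ n^{-1/2}\log(2n)&:d=4,\\ n^{-2/d}&:d\ge5.\end{cases}
$$
For large $n$, the error bound of \citet{gustafson2018} has order
\begin{equation}\label{eq:old}
n^{3/(2\td)}\,r_n+n^{2/\td}\sqrt{\log(8/\delta)/n}.
\end{equation}
We now improve both terms. For the first we use the same two lemmas at every dyadic scale, and for the second we use Yurinskii's argument in place of Markov's inequality.

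\begin{thm}\label{thm:rate}
Let $M>0$ and $K:=8(3M+M^*+\sigma)^2$. For all $n\ge1$ and $t>0$, with probability at least $1-e^{-t}$,
$$
\Delta_n(M)<C_dK\Big(r_n+\sqrt{t/n}+t/n\Big).
$$
\end{thm}
\begin{proof}
We first bound the mean. Let $m:=\lceil d^{-1}\log_2n\rceil$, and write $L_{f,2^m}=g_0+\dots+g_m$, where $g_0:=L_{f,1}$ and $g_j:=L_{f,2^j}-L_{f,2^{j-1}}$. The dyadic grids are nested, so $g_j\in V_{2^j}$, and Lemma~\ref{lem:taylor} gives $|g_j|\le5d\,4^{-j}W$. Apply Lemma~\ref{lem:dim} at each level, and bound the remainder $L_f-L_{f,2^m}$ as before. Since $\|W\|_2\le K$, summing the geometric series yields
\begin{equation}\label{eq:sharp}
\E\Delta_n(M)\le K\Big(\frac{5d(d+2)}{\sqrt n}\sum_{j=0}^m2^{j(d/2-2)}+2d\,4^{-m}\Big)\le C_dKr_n.
\end{equation}

Next let $U:=n\Delta_n(M)$, let $\E_i$ denote expectation given $z_1,\dots,z_i$, and put $D_i:=(\E_iU-\E_{i-1}U)/K$. If $U'$ is obtained from $U$ by replacing $z_i$ with an independent copy $z_i'$, then $KD_i=\E_i(U-U')$. Also $|U-U'|\le W(z_i)+W(z_i')$, because $0\le L_f\le W$. Thus
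$$
|D_i|\le\big(W(z_i)+\E W\big)/K.
$$
From $W/K\le\frac14+\xi^2/(4\sigma^2)$ we get $\E e^{W/K}\le e^{1/4}\sqrt2<2$. Jensen's inequality gives $e^{\E W/K}<2$ as well, so $\E_{i-1}e^{|D_i|}\le4$.

For $0<\lambda\le1$, the exponential series shows that $e^{\lambda u}\le1+\lambda u+\lambda^2e^{|u|}$. As $\E_{i-1}D_i=0$, it follows that $\E_{i-1}e^{\lambda D_i}\le e^{4\lambda^2}$, and by iteration $\E e^{\lambda(U-\E U)/K}\le e^{4n\lambda^2}$. With $\lambda:=\min\{1,\sqrt{t/n}\}$ we conclude that
$$
\PP\big[U-\E U\ge5Kt/\lambda\big]\le e^{4n\lambda^2-5t}\le e^{-t}.
$$
Since $t/(n\lambda)=\max\{\sqrt{t/n},\,t/n\}$, this and \eqref{eq:sharp} prove the theorem.
\end{proof}

Take $M=M_n$ and $t=\min\{\log(1/\delta),\,n^{2/\td}/(2\sigma^2)\}$. Then $t/n\le C\sqrt{t/n}$. Moreover $1-e^{-t}$ is the smaller of the two factors in Theorem~\ref{thm:main}(i), so it exceeds their product. That statement therefore holds with
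$$
\varepsilon_n=Cn^{1/\td}\Big(r_n+\sqrt{\log(1/\delta)/n}\Big),
$$
in which each term is smaller than its counterpart in \eqref{eq:old} by a power of $n$. The choice $t=2\log(2n)$ makes the failure probabilities summable, so part (ii) also holds when a new sample is drawn for each $n$.

\subsection{Empirical Risk Minimization}\label{sec:erm}
In their Theorem~8, \citet{gustafson2018} deduce from the risk bound that the empirical risk minimizer converges uniformly. That theorem is stated with radius $n^{1/(2\td)}$, but its proof changes the radius to $n^{1/(16\td^2)}$. The corollary below covers a range of exponents that includes $1/(16\td^2)$. We make no claim about uniform convergence of the minimizer outside this range.

\begin{cor}
Suppose that $x$ has a density bounded below by $c>0$ on $B^d$. Let $0<\alpha<\alpha_0:=2/(\td(d+2))$, and let $\widehat f$ minimize $\widehat R$ over $\F_M$, where $M=n^\alpha$.
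\begin{enumerate}[label=(\roman*)]
\item For each $0<\delta<1$ there is a constant $A$, independent of $n$, such that
$$
\PP\Big[\sup_{B^d}|\widehat f-f^*|<An^{\alpha-\alpha_0}\Big]\ge1-\delta.
$$
\item Almost surely, $\sup_{B^d}|\widehat f-f^*|\to0$.
\end{enumerate}
\end{cor}
\begin{proof}
Let $h:=\widehat f-f^*$ and $s:=\max_{B^d}|h|=|h(x_0)|$. For the finitely many $n$ with $M<M^*$ we have $s\le2M^*$, which is covered by enlarging $A$. So assume $f^*\in\F_M$. Then $h$ is $2M$-Lipschitz, $s\le2M$, and
$$
\int h^2\,d\mP=R(\widehat f)-R(f^*)\le2\Delta_n(M).
$$
Put $\theta:=s/(8M)\le1$. The ball $(1-\theta)x_0+\theta B^d$ lies in $B^d$ and within distance $2\theta$ of $x_0$, so $|h|\ge s/2$ on it. Hence $c\,\mathrm{Vol}(B^d)\,\theta^ds^2/4\le2\Delta_n(M)$, that is,
$$
s^{d+2}\le C_d\,c^{-1}M^d\Delta_n(M).
$$
Apply Theorem~\ref{thm:rate} with $t=\log(1/\delta)$ for (i), and with $t=2\log(2n)$ and the Borel--Cantelli lemma for (ii). Because $2/\td<1/2$, in both cases $\Delta_n(M)=O(M^2n^{-2/\td})$, and so $s=O(Mn^{-\alpha_0})$.
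\end{proof}

\section{Discussion}
The squared loss of a piecewise affine function is piecewise quadratic in $(x,y)$. Up to a Taylor remainder, the nonlinear class of losses therefore lies in a linear space, on which the supremum of $\nu_n$ can be computed exactly. This is why no net or wavelet expansion is needed. Since there is no union bound over functions, the proof of Theorem~\ref{thm:main} also needs no exponential tails, and hence no truncation of the noise.

The shorter argument is more general. The proof of Theorem~\ref{thm:main} uses the model only through $\E y^4<\infty$. Its conclusions, with probability at least $1-\delta$ in (i), thus hold for every law on $B^d\times\R$ with this moment finite, even if the noise depends on $x$ or the regression function is not smooth. In the Gaussian model with $d\ge5$, Theorem~\ref{thm:rate} shows further that almost sure convergence of the risks holds for any radii of order $o(n^{1/d})$, in place of $n^{1/(2d)}$.

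\end{document}
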